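# Robust Learning of Polynomial Threshold Functions: Error Expansion, Membership Queries, and a Degree-Independent Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with small test error can still be unsafe, because an adversary who flips a few input bits may move typical inputs into its error region. How much data is needed to prevent this? We answer the question for polynomial threshold functions of every fixed degree under the uniform distribution on the $n$-dimensional cube. Previously, the largest tolerable number of flips was known only to lie between a constant and $O(\log n)$. We prove two matching results. (1) In every fixed degree, $\rho$ flips enlarge an error region of measure $\delta$ to measure at most $\delta^{1/3^\rho}$, up to a logarithmic factor that is independent of the dimension. (2) Quadratic classifiers attain this exponent, in a way that defeats even learners with unrestricted membership queries. Consequently, for every fixed degree $d\ge2$ and small constant error, polynomially many labels suffice exactly when $\rho\le\log_3\log n+O(1)$, and each further flip costs a factor of about $n$. The upper bound combines spread set families with a finite-difference identity to limit how many inputs can be routed to one error point.

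## 1. Introduction

A standard learning guarantee says that the error region of a classifier has small probability. It says little about the neighborhood of that region, which is what matters when inputs can be tampered with. A small set can be very close to every input: a Hamming code occupies a $1/(n+1)$ fraction of the cube and lies within one flip of each point. Robustness must therefore come from the structure of the classifier.

Gourdeau et al. (2021, 2022a) studied the *robustness threshold* of a concept class: the largest number of flips against which it can be learned from polynomially many examples. For conjunctions and decision lists the threshold has order $\log n$. They asked whether sample-efficient learners always tolerate $\log n$ flips under the uniform distribution, and left the case of linear thresholds open (see also Gourdeau, 2023). Gourdeau et al. (2022b) went on to ask when queries help.

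We study both questions for polynomial threshold functions (PTFs). This class presents a difficulty that linear classifiers do not. A linear classifier ranks its coordinates once, by their weights. For a polynomial, the important coordinates depend on the input, and each flip can change which flips matter next. Our goal is the following.

> *Determine how far bit flips can expand the error region of a polynomial classifier, and hence how many labels robust learning requires, with or without queries.*

The answer turns out to be the same in every fixed degree $d\ge2$. (1) Each flip can take roughly a cube root of the error probability, and can do no more. (2) The resulting label complexity cannot be improved by membership queries, beyond a polynomial factor and a lower-order term in the exponent.

### 1.1 Background and Literature Review

Let $\mu$ be the uniform measure on $\{-1,1\}^n$. For $S\subseteq[n]$, let $x^S$ be $x$ with the coordinates in $S$ flipped. The $\rho$-expansion of a set $E$ is
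$$E^{+\rho}:=\{x:\ x^S\in E\text{ for some }|S|\le\rho\}.$$

**Robust risk.** The *exact-in-the-ball*, or *error-region*, risk of a hypothesis $h$ for a target $f$ is
$$R_\rho(h,f):=\mu\big(\{h\ne f\}^{+\rho}\big)$$
(Diochnos et al., 2018; Gourdeau et al., 2021). The perturbed input is judged against its own true label, so the target has zero risk. This differs from requiring the prediction to stay constant near the input, as in Lange and Vasilyan (2025).

**Known bounds.** Conjunctions require $2^{\Omega(\rho)}$ labels, even with local membership queries (Gourdeau et al., 2022a,b), and PTFs inherit this bound. In the other direction, $R_\rho\le(n+1)^\rho R_0$ gives a learner with $n^{\rho+O(d)}$ examples at constant error. To our knowledge these were the best bounds for PTFs.

**Sensitivity of PTFs.** The one deep result we use is the following. The average sensitivity of $f$ is the expected number of coordinates $i$ with $f(x^{\{i\}})\ne f(x)$.

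> **Kane (2014).** For each $d$ there is $a_d$ such that every degree-$d$ PTF on $m$ variables has average sensitivity at most $\mathrm{AS}_d(m):=a_d\sqrt m\,\log^{a_d}(em)$.

This theorem concerns random flips, as does the related restriction lemma of Kabanets et al. (2017). Our task is to pass to flips chosen after seeing the input. We use spread families, in the form familiar from the sunflower bounds of Alweiss et al. (2021). We also use the finite-difference identity behind low-degree testing and self-correction (Alon et al., 2005), and the random-block argument of Peres (2004).

### 1.2 Problem Setup

A degree-$d$ PTF is a function $\mathbf 1\{p(x)>0\}$, where $p$ is a real multilinear polynomial of degree at most $d$. Call $E$ a *$(d,s)$-set* if membership in $E$ is determined by the signs, in $\{-1,0,1\}$, of $s$ such polynomials. The disagreement region of two degree-$d$ PTFs is a $(d,2)$-set.

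**Label complexity.** A learner may output any Boolean function $h$. It must achieve $R_\rho(h,f)\le\varepsilon$ with probability at least $3/4$ for every degree-$d$ PTF $f$. Let $m_{\rm ex}$ be the least number of uniform labeled examples that suffices. Let $m_{\rm mq}$ be the least number of adaptive membership queries, placed anywhere in the cube, that suffices. Queries can simulate examples, so $m_{\rm mq}\le m_{\rm ex}$.

**Critical radius.** For $1/n\le\varepsilon\le2^{-8}$, define
$$\rho^\star:=\log_3\frac{\log n}{\log(1/\varepsilon)}\ \ge 0 .$$
Throughout, $\rho\ge1$ is an integer, $\log$ is the natural logarithm, and $u_+=\max(u,0)$.

## 2. Main Results

### 2.1 Error Expansion: A Cube Root per Flip

We begin with the geometric results. Section 2.4 outlines the argument, and Appendix A contains all proofs.

**Theorem 1 (Expansion: upper bound).** *For all $d,s\ge1$ there is $K=K(d,s)$ with the following property. Let $E$ be a $(d,s)$-set, let $0<\varepsilon\le1$, and put $\Lambda:=K\varepsilon^{-1}\log^K(e/\varepsilon)$. Then for every $\rho$,*
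$$\mu(E^{+\rho})\le\varepsilon+\varepsilon\,\Lambda^{3^\rho}\mu(E).\tag{1}$$
*Moreover, for every integer $0\le i\le\rho$,*
$$\mu(E^{+\rho})\le\varepsilon+(2\rho)^{K\rho^2}\Lambda^{3^i}n^{\rho-i}\mu(E).\tag{2}$$

**Remark.** Take $\varepsilon=\mu(E^{+\rho})/2$ in (1). For any two degree-$d$ PTFs this gives
$$R_\rho\le K'\,\theta\log^{K'}(e/\theta),\qquad\theta:=R_0^{\,1/3^\rho},$$
where $K'$ depends only on $d$. Neither $n$ nor the size of the coefficients enters. The theorem also covers ReLU classifiers with a bounded number of neurons, since their output is determined by the signs of boundedly many affine functions.

**Theorem 2 (Expansion: lower bound).** *Let $G\ge2$ be a power of two. For every $\rho$ and all sufficiently large $n$, there are at least $G^{3^\rho}$ pairwise disjoint sets $E$, each the positive set of a quadratic polynomial, with*
$$\mu(E)\le G^{-3^\rho}\qquad\text{and}\qquad\mu(E^{+\rho})\ge\frac1{32G}.$$

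**Remark.** The exponent $3^{-\rho}$ is therefore optimal at every radius. The disjointness of the sets is what makes them hard to find with queries.

### 2.2 Impact on the Learner: Examples and Queries

We now turn these results into bounds on label complexity.

**Theorem 3 (Examples: upper bound).** *Fix $d\ge1$. Uniformly over $1/n\le\varepsilon\le2^{-8}$ and $\rho\le n$,*
$$m_{\rm ex}\le n^{(1+o(1))(\rho-\rho^\star)_++O_d(1)}.$$
*The bound is attained by every learner that returns a degree-$d$ PTF consistent with the sample.*

**Theorem 4 (Queries: lower bound).** *For $d\ge2$, $1/n\le\varepsilon\le2^{-8}$ and $32\rho^2\le n$,*
$$m_{\rm mq}\ge\Big(\frac n{16\rho^2}\Big)^{(\rho-\rho^\star-3)_+}.$$

**Corollary 5 (Robustness threshold).** *Fix $d\ge2$. For $\rho=n^{o(1)}$ and $1/n\le\varepsilon\le2^{-8}$, both $m_{\rm ex}$ and $m_{\rm mq}$ equal*
$$n^{(1+o(1))(\rho-\rho^\star)_+\pm O_d(1)}.$$
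*Furthermore, with either examples or queries:*

1. *For fixed $\varepsilon\le2^{-8}$, $\mathrm{poly}(n)$ labels suffice if and only if $\rho\le\log_3\log n+O(1)$.*
2. *A bound $\mathrm{poly}(n,1/\varepsilon)$ holds for all $\varepsilon$ if and only if $\rho=O(1)$.*

**Remark.** A consistent PTF can be found by linear programming, so below the threshold the learner also runs in polynomial time. Above it, no method succeeds with polynomially many labels. This includes adversarial training in which every perturbed point receives its true label. The conclusions about $m_{\rm ex}$ also hold for $d=1$ (Appendix A.3), whereas our query lower bound needs $d\ge2$.

### 2.3 Numerical Illustration

The table evaluates the construction behind Theorem 2 at $G=2$. The entries are proved bounds.

| Flips $\rho$ | Bits used | $\mu(E)$ at most | $\mu(E^{+\rho})$ at least |
|---|---|---|---|
| 1 | 29 | $2^{-8}$ | $1/64$ |
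| 2 | 544 | $2^{-15}$ | $1/64$ |
| 3 | 2,621,998 | $2^{-34}$ | $1/64$ |

Thus an error rate below $10^{-10}$ can exceed one percent after three flips.

### 2.4 Intuition of the Proof

Informally, a point is *$\kappa$-flat* if the polynomial changes little, relative to its value there, under any small random perturbation that uses each coordinate with probability well below $1/\kappa$. A flat point may still have decisive coordinates, provided they are few. Kane's theorem implies that all but about a $\kappa^{-1/2}$ fraction of points are $\kappa$-flat.

We split an attack into *moves*. A move is a minimal set of flips that changes the sign or destroys flatness. The main step shows that only about $\kappa^r$ moves of length $r$ can end at a given point $z$. If there were more, $z$ would have a widely spread family of flat neighbors. A degree-$d$ polynomial at $z$ can be recovered from the perturbations generated by $d+1$ such neighbors. So $z$ would inherit both their flatness and their sign, contrary to the definition of a move.

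Now suppose that up to $M$ starting points can reach each current point. We can discard the non-flat points at total cost $\varepsilon$ by taking $\kappa\approx(M/\varepsilon)^2$. One more flip multiplies $M$ by about $\kappa$, so
$$M/\varepsilon\ \longmapsto\ (M/\varepsilon)^3 .$$
A move of length $r$ raises $M/\varepsilon$ only to the power $2r+1\le3^r$. Hence interactions between coordinates give the adversary no better exponent than single flips do.

## 3. Discussion and Future Work

For polynomial classifiers of fixed degree, standard error controls robust error with the exact exponent $3^{-\rho}$. This exponent determines the robustness threshold, and from degree two onward queries do not move it. Three questions remain.

**Logarithmic factors.** Theorems 1 and 2 differ by a power of $\log(1/\varepsilon)$, part of which comes from Kane's bound. We do not know whether it can be removed.

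**Growing degree.** Our constants depend on $d$. Determining the threshold when the degree grows with $n$ requires sharper control of that dependence.

**Other distributions.** Lemma 7 below is deterministic. The uniform measure is used to bound the mass of non-flat points and to convert counts into probabilities. It would be useful to know which dependent distributions admit both steps.

## Appendix A. Proofs

### A.1 Proofs in Section 2.1

**Local coefficients.** For a polynomial $p$ of degree at most $d$, with Fourier coefficients $\widehat p(S)$, define
$$c_T(x):=\sum_{W\subseteq T}(-1)^{|T\setminus W|}p(x^W)=(-2)^{|T|}\sum_{S\supseteq T}\widehat p(S)\prod_{i\in S}x_i .\tag{3}$$
The second expression can be checked on monomials. Thus $c_\emptyset=p$, each $c_T$ has degree at most $d$, and $c_T=0$ when $|T|>d$. Möbius inversion gives $p(x^S)=\sum_{T\subseteq S}c_T(x)$ and, more generally,
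$$c_T(x^V)=\sum_{W\subseteq V}c_{T\cup W}(x)\qquad\text{when }T\cap V=\emptyset.\tag{4}$$
The *variation* of $p$ at $x$ along $N\subseteq[n]$ is
$$\mathcal V_N(x):=\Big(\sum_{\emptyset\ne T\subseteq N}c_T(x)^2\Big)^{1/2}.$$

**Flat points.** A random set $N$ is *$\kappa$-spread* if $\Pr(W\subseteq N)\le\kappa^{-|W|}$ for every $W$. A random set has *density $1/k$* if it contains each coordinate independently with probability $1/k$. Such a set is $k$-spread.

Let $\kappa\ge1$. A point $x$ is *$\kappa$-rough* for $p$ if there is a $\kappa$-spread distribution $\nu$ on nonempty sets such that
$$\nu(W)\,p(x)^2<\kappa^{-|W|}c_W(x)^2\qquad\text{for every }W\text{ in the support of }\nu.\tag{5}$$
Otherwise $x$ is *$\kappa$-flat* for $p$. Flatness is preserved when $\kappa$ increases. Given the polynomials $p_1,\dots,p_s$ that define $E$, "$\kappa$-flat" without qualification means $\kappa$-flat for all of them.

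**Moves.** Let $A=A(d)$ be the constant of Lemma 11. Put $\kappa_0=\kappa$ and $\kappa_r=(2r)^{Ar}\kappa$ for $r\ge1$.

Suppose $x$ is $\kappa$-flat. Call $T$ *calm at $x$* if $x^T$ is $\kappa_{|T|}$-flat and every $p_l$ has the same sign at $x^T$ as at $x$. The empty set is calm. If $T$ is not calm but all its proper subsets are, we call $x\to x^T$ a *$\kappa$-move of length $|T|$*.

The next two lemmas are proved in Section A.2.

**Lemma 6 (Most points are flat).** *There is $a=a(d,s)\ge1$ such that, for every $Q\ge e$ and $\kappa(Q):=Q^2(2\log Q)^a$, the points that are not $\kappa(Q)$-flat have measure at most $1/Q$.*

**Lemma 7 (Few moves share an endpoint).** *At most $s(2r)^{Ar^2}\kappa^r$ $\kappa$-moves of length $r$ end at any given point.*

**Proof of Theorem 1.** Choose $H=H(d,s)\ge e$ so large that
$$H^{3^{r-1}}\ge4^rs(2r)^{Ar^2}\ \text{ for all }r\ge1,\qquad a\log(2\ell)\le\ell\ \text{ for all }\ell\ge\log H .$$
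Set $Q_0=H/\varepsilon$ and $Q_{j+1}=HQ_j\kappa(Q_j)$.

*Step 1: decomposing an attack.* A *walk* is a sequence of consecutive moves in which a move made after a total length of $j$ is a $\kappa(Q_j)$-move. Let $M_j$ be the largest number of walks of total length $j$ that end at one point. In particular $M_0=1$.

Take $x\in E^{+\rho}$ and a set $S$ with $|S|\le\rho$ and $x^S\in E$. We build a walk from $x$ using each coordinate of $S$ at most once. Suppose it has reached $y$ with total length $j$, and let $S'$ be the unused part of $S$. Stop if $y\in E$ or if $y$ is not $\kappa(Q_j)$-flat.

Otherwise $y\notin E$ and $y^{S'}\in E$, so some sign differs and $S'$ is not calm at $y$. Move along a minimal non-calm subset of $S'$. This subset is nonempty, so the walk stops at some total length $j\le\rho$. Counting starting points by their endpoints and applying Lemma 6 gives
$$\mu(E^{+\rho})\le\sum_{j=0}^\rho M_j\Big(\mu(E)+\frac1{Q_j}\Big).\tag{6}$$

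*Step 2: counting walks.* Since $Q_{l+1}\ge Q_l^3$ and $Q_l\ge H$, for every $u\ge0$ we have
$$\kappa(Q_{l+u})/\kappa(Q_l)\ge(Q_{l+u}/Q_l)^2\ge H^{2(3^u-1)}.$$
Therefore
$$\frac{Q_{l+r}}{Q_l}=\prod_{u=0}^{r-1}H\kappa(Q_{l+u})\ge H^{3^{r-1}}\kappa(Q_l)^r\ge4^r s(2r)^{Ar^2}\kappa(Q_l)^r .$$
Classify walks by the length of their last move. Lemma 7 then gives
$$\frac{M_j}{Q_j}\le\sum_{r=1}^j4^{-r}\frac{M_{j-r}}{Q_{j-r}}.$$
As $M_0/Q_0\le\varepsilon/2$, induction yields $M_j/Q_j\le\varepsilon2^{-j-1}$. Substituting in (6),
$$\mu(E^{+\rho})\le\varepsilon+\mu(E)\sum_{j\le\rho}M_j\le\varepsilon+\varepsilon Q_\rho\,\mu(E).\tag{7}$$

*Step 3: solving the recursion.* The numbers $\ell_j=\log Q_j$ satisfy
$$\ell_{j+1}=3\ell_j+\log H+a\log(2\ell_j)\le5\ell_j .$$
Hence
$$\frac{\ell_j}{3^j}\le\ell_0+\sum_{u\ge0}\frac{\log H+a\log(2\cdot5^u\ell_0)}{3^{u+1}}=\ell_0+\frac a2\log\ell_0+O_{d,s}(1).$$
So $Q_j\le\Lambda^{3^j}$ when $K$ is large enough, and (7) proves (1).

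*Step 4: using the dimension.* At most $n^r$ moves of length $r$ end at any point. Together with Lemma 7, this bounds the number of $\kappa(Q_l)$-moves of length $r$ with a given endpoint by
$$s(2r)^{Ar^2}\prod_{u=l}^{l+r-1}\min\{n,\kappa(Q_u)\}.$$
There are $2^\rho$ sequences of positive lengths with sum at most $\rho$. Also $\prod_{u<i}\kappa(Q_u)\le Q_i$. It follows that
$$\sum_{j\le\rho}M_j\le(2s)^\rho(2\rho)^{A\rho^2}Q_i\,n^{\rho-i}.$$
The first inequality in (7) now gives (2). ∎

For the lower bounds we use a linear form whose value can be adjusted one digit per flip.

**Lemma 8 (Level sets).** *Let $G\ge2$ be a power of two, and let $\bar b\ge2$ be a power of two or $\infty$. Put*
$$b_j=\min\{2G^{2\cdot3^{j-1}},\bar b\},\qquad L=16G\prod_{j=1}^\rho b_j .$$
*Suppose $n\ge\log_2L+\sum_{j\le\rho}(j+2)(b_j-1)$. Then there are at least $L/4$ pairwise disjoint sets $E$, each the positive set of a quadratic, with $\mu(E)\le1/L$ and $\mu(E^{+\rho})\ge1/(32G)$.*

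**Proof.** Let $P_0=16G$, $P_j=P_{j-1}b_j$ and $u_j=L/P_j$. We first check that
$$b_j\le2^{-2j-5}P_{j-1}^2.\tag{8}$$
Before the cap $\bar b$ takes effect, $P_j=2^{j+4}G^{3^j}$ and (8) is an equality. At the first capped index, only the left side is reduced. After that the left side is constant, and the right side is nondecreasing because $\bar b\ge2$.

Regard the inputs as bits in $\{0,1\}$. Give $\log_2L$ of them the weights $1,2,\dots,L/2$. Their weighted sum $Y$ is uniform on $\{0,\dots,L-1\}$. For each $j\le\rho$ and each integer $1\le g<b_j$, give $j+2$ fresh bits the weight $gu_j$. Let $Z$ be the weighted sum of these further bits. By (8),
$$\operatorname{Var}Z\le\frac14\sum_j(j+2)b_ju_{j-1}^2\le\frac{L^2}4\sum_{j\ge1}(j+2)2^{-2j-5}\le\frac{L^2}{64}.$$
So $|Z-\mathbb EZ|\le L/4$ with probability at least $3/4$.

For each integer $\theta$ within $L/8$ of $\mathbb EZ+L/2$, let
$$E_\theta=\{Y+Z=\theta\}=\{\tfrac12-(Y+Z-\theta)^2>0\}.$$
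There are at least $L/4$ such sets. They are disjoint, and each has measure at most $1/L$.

Fix $\theta$ and an integer $0\le t<u_0$. Write $t=\sum_jg_ju_j$ with $0\le g_j<b_j$. With probability at least $1-\sum_j2^{-j-2}\ge3/4$, every nonzero digit $g_j$ has a zero bit among its $j+2$ assigned bits. In that case at most $\rho$ flips increase $Z$ by exactly $t$.

With probability at least $1/2$, this holds together with $|Z-\mathbb EZ|\le L/4$. Since $u_0\le L/32$, the latter event puts $\theta-t-Z$ in $\{0,\dots,L-1\}$. The independent variable $Y$ takes that value with probability $1/L$. Thus
$$\mu\big(E_\theta^{+\rho}\cap\{Y+Z=\theta-t\}\big)\ge\frac1{2L}.$$
Summing over $t$ gives $\mu(E_\theta^{+\rho})\ge u_0/(2L)=1/(32G)$. ∎

**Proof of Theorem 2.** Take $\bar b=\infty$ in Lemma 8, so that $L=2^{\rho+4}G^{3^\rho}$. ∎

### A.2 Technical Lemmas for Section 2.1

We start with three standard facts about spread sets.

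**Lemma 9 (Spread sets).**

1. *A $\kappa$-spread set conditioned on an event of probability at least $\beta$ is $\beta\kappa$-spread.*
2. *A union of $m$ independent $\kappa$-spread sets is $(\kappa/m)$-spread.*
3. *Let $\mathcal F$ be a family of more than $\kappa^r$ sets of size $r$. There is a set $T_0$ with $|T_0|<r$ such that $T\setminus T_0$ is $\kappa$-spread when $T$ is a uniform member of $\mathcal F$ containing $T_0$.*

**Proof.** For (1), use $\kappa^{-|W|}/\beta\le(\beta\kappa)^{-|W|}$ for $W\neq\emptyset$. For (2), sum over the $m^{|W|}$ ways of assigning the elements of $W$ to the $m$ sets.

For (3), take an inclusion-maximal $T_0$ that lies in at least $\kappa^{-|T_0|}|\mathcal F|$ members. The empty set qualifies, and no set of size $r$ or more does. Maximality gives the spread condition. ∎

**Lemma 10 (Variation at flat and rough points).**

1. *Let $x$ be $\kappa$-flat for $p$, let $\beta,\eta\in(0,1]$, and let $N$ be $\kappa/(\beta\eta^2)$-spread. Then $\Pr(\mathcal V_N(x)>\eta|p(x)|)<\beta$.*
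2. *Let $x$ be $\kappa$-rough for $p$, and let $B$ have density $1/k$, where $k\ge1$ and $\kappa\ge2dk$. Then $\Pr(\mathcal V_B(x)>|p(x)|)\ge1/8$.*

**Proof.** (1) Suppose the event has probability at least $\beta$, and condition on it. Then $N$ is $(\kappa/\eta^2)$-spread. Given $N$, choose a nonempty $T\subseteq N$ with probability $c_T(x)^2/\mathcal V_N(x)^2$. The law $\nu$ of $T$ is $\kappa$-spread. For $W$ in its support,
$$\nu(W)p(x)^2=\mathbb E\Big[\mathbf 1\{W\subseteq N\}\frac{c_W(x)^2p(x)^2}{\mathcal V_N(x)^2}\Big]<\Pr(W\subseteq N)\frac{c_W(x)^2}{\eta^2}\le\kappa^{-|W|}c_W(x)^2 .$$
So $x$ is $\kappa$-rough, a contradiction.

(2) Let $\nu$ satisfy (5). Sets in its support have $c_W(x)\ne0$, hence size at most $d$. Put $X=\sum_{W\subseteq B}\nu(W)k^{|W|}$, so that $\mathbb EX=1$. For independent $T,T'\sim\nu$,
$$\mathbb EX^2=\mathbb E\,k^{|T\cap T'|}=\mathbb E\sum_{V\subseteq T\cap T'}(k-1)^{|V|}\le(1+k/\kappa)^d\le2 .$$
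By the Paley–Zygmund inequality, $X\ge1/2$ with probability at least $1/8$. On this event (5) gives
$$\mathcal V_B(x)^2>p(x)^2\sum_{W\subseteq B}\nu(W)\kappa^{|W|}\ge p(x)^2\,\frac\kappa kX\ge p(x)^2 .\qquad∎$$

The next lemma is the main step of the argument.

**Lemma 11 (Inheriting flatness).** *There is $A=A(d)\ge1$ with the following property. Let $r,\kappa\ge1$ and $\kappa'\ge(2r)^A\kappa$. Let $U$ be a $\kappa'$-spread random set of size at most $r$ such that $z^U$ is always $\kappa$-flat for $p$. Then $z$ is $\kappa'$-flat for $p$, and $\operatorname{sgn}p(z)=\operatorname{sgn}p(z^U)$ with positive probability.*

**Proof.** Set
$$D=(dr+1)^d,\qquad\gamma=2^{-d-4},\qquad k=16(d+1)^2D\gamma^{-2}\kappa .$$
Choose $A$ so that $(2r)^A\kappa\ge2dk$ for all $r\ge1$.

Let $U_0,\dots,U_d$ be independent copies of $U$, and let $B$ be an independent set of density $1/k$. Write
$$y_i=z^{U_i},\qquad U_I=\bigcup_{i\in I}U_i,\qquad N_i=B\cup\bigcup_{j\ne i}U_j .$$

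*A likely event.* All $d+2$ sets are $k$-spread, so any two of them intersect with probability at most $r/k$. They are therefore pairwise disjoint except with probability at most $(d+1)^2r/k\le1/16$.

The set $N_i$ is $k/(d+1)$-spread and independent of $y_i$. Apply Lemma 10(1) conditionally on $U_i$, with $\beta=1/(16(d+1))$ and $\eta=\gamma/\sqrt D$. We conclude that, with probability greater than $7/8$, the sets are pairwise disjoint and
$$\sqrt D\,\mathcal V_{N_i}(y_i)\le\gamma|p(y_i)|\qquad\text{for all }i .$$
Work on this event.

*Nearby points.* Let $i\in I\subseteq\{0,\dots,d\}$. Then $z^{U_I}=y_i^V$ for $V=U_{I\setminus\{i\}}$, and $V$ has at most $D$ subsets of size at most $d$. By (4) and Cauchy–Schwarz,
$$|p(z^{U_I})-p(y_i)|\le\gamma|p(y_i)|,\qquad\mathcal V_B(z^{U_I})\le\gamma|p(y_i)|.\tag{9}$$
Let $v=p(z^{U_{\{0,\dots,d\}}})$. Taking $I=\{0,\dots,d\}$ in (9) shows that every $p(y_i)$ has the sign of $v$ and satisfies $|p(y_i)|\le2|v|$. Hence, for all nonempty $I$,
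$$|p(z^{U_I})-v|\le4\gamma|v|,\qquad\mathcal V_B(z^{U_I})\le2\gamma|v|.\tag{10}$$

*Extrapolation to $z$.* Since the $U_i$ are disjoint, each coordinate of $z^{U_I}$ is an affine function of the indicator vector of $I$. Thus $c_T(z^{U_I})$ has degree at most $d$ in these $d+1$ indicators, and its full alternating sum vanishes. That is,
$$c_T(z)=\sum_{I\ne\emptyset}(-1)^{|I|+1}c_T(z^{U_I}).$$
The coefficients on the right sum to one. Taking $T=\emptyset$ and using (10) gives
$$|p(z)-v|\le2^{d+1}\cdot4\gamma|v|=|v|/2 .$$
So $p(z)$, $v$ and $p(y_0)$ have the same sign, including when that sign is zero. This proves the second claim.

Applying the same identity to all nonempty $T\subseteq B$, with the triangle inequality in $\ell_2$, gives
$$\mathcal V_B(z)\le2^{d+1}\cdot2\gamma|v|=|v|/4\le|p(z)| .$$
This holds with probability greater than $7/8$. By Lemma 10(2), $z$ is $2dk$-flat, and hence $\kappa'$-flat. ∎

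**Proof of Lemma 7.** Fix $z$. For each $l\le s$, let $\mathcal F_l$ consist of the $r$-sets $T$ such that $z^T\to z$ is a $\kappa$-move and $p_l$ witnesses that $T$ is not calm. This means that $z$ is not $\kappa_r$-flat for $p_l$, or that $\operatorname{sgn}p_l(z)\ne\operatorname{sgn}p_l(z^T)$. It suffices to show $|\mathcal F_l|\le\kappa_r^r$.

Suppose not. Lemma 9(3) gives a set $T_0$ and a random $T\in\mathcal F_l$ with $T_0\subsetneq T$ such that $U=T\setminus T_0$ is $\kappa_r$-spread. Put $x=z^T$, so that $z^U=x^{T_0}$. The proper subset $T_0$ is calm at $x$. Therefore $z^U$ is $\kappa_{r-1}$-flat and $\operatorname{sgn}p_l(z^U)=\operatorname{sgn}p_l(z^T)$.

Since $\kappa_r\ge(2r)^A\kappa_{r-1}$, Lemma 11 applies. It shows that $z$ is $\kappa_r$-flat for $p_l$, and that for some outcome of $T$,
$$\operatorname{sgn}p_l(z)=\operatorname{sgn}p_l(z^U)=\operatorname{sgn}p_l(z^T).$$
This contradicts $T\in\mathcal F_l$. ∎

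It remains to prove Lemma 6. Kane's theorem counts changes of sign, and we need to count relative changes of value. Call a set $N$ *$\eta$-disruptive* for $q$ at $y$ if $|q(y^N)-q(y)|>\eta|q(y)|$. A coordinate $i$ is disruptive if $\{i\}$ is. Write $(J)_t=J(J-1)\cdots(J-t+1)$.

**Lemma 12 (Relative sensitivity).** *Let $q$ have degree at most $d$ on $\{-1,1\}^m$, and let $0<\eta\le1$. Let $J(y)$ be the number of $\eta$-disruptive coordinates at $y$. Then, for a constant $C_d$,*
$$\mathbb E\,(J)_{d+1}\le C_d\,\eta^{-1}m^d\,\mathrm{AS}_d(m).$$

**Proof.** For $t\le d$, let $F_t(\eta)$ be the supremum of $\mathbb E(J)_{t+1}$ over polynomials of degree at most $t$. Clearly $F_0=0$.

Let $t\ge1$, and let $q$ have degree at most $t$. The polynomial $g_i=2\,\partial q/\partial y_i$ has degree at most $t-1$ and satisfies $|g_i(y)|=|q(y^{\{i\}})-q(y)|$. The quantity $(J)_{t+1}$ counts tuples $(i,j_1,\dots,j_t)$ of distinct disruptive coordinates. At the cost of a factor $t+1$, we count only tuples in which $|g_i(y)|$ is smallest.

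Fix $i$. The expected number of tuples in which all of $j_1,\dots,j_t$ are $(\eta/2)$-disruptive for $g_i$ is at most $F_{t-1}(\eta/2)$. Every other counted tuple has an entry $j$ with
$$g_i(y^{\{j\}})=(1+\zeta)g_i(y),\qquad q(y^{\{j\}})=q(y)+\omega g_i(y),\qquad|\zeta|\le\eta/2,\quad|\omega|\ge1 .$$
Because $i$ is disruptive, $g_i(y)\ne0$, and the ratio $u=q(y)/g_i(y)$ satisfies $|u|<1/\eta$. The corresponding ratio $u'$ at $y^{\{j\}}$ satisfies
$$|u'-u|=\frac{|\omega-\zeta u|}{1+\zeta}\ge\frac13 .$$
So some multiple $\lambda$ of $1/4$ with $|\lambda|\le2/\eta$ lies strictly between $u$ and $u'$. As $g_i$ keeps its sign, flipping $j$ changes the PTF $\mathbf 1\{q-\lambda g_i>0\}$. There are at most $17/\eta$ choices of $\lambda$. Summing over $i$,
$$F_t(\eta)\le(t+1)\,m\Big[F_{t-1}(\eta/2)+t\,m^{t-1}\,\frac{17}\eta\,\mathrm{AS}_d(m)\Big].$$
Induction on $t$ completes the proof. ∎

**Proof of Lemma 6.** We use hypercontractivity: $\|g\|_u\le(u-1)^{d/2}\|g\|_2$ for $u\ge2$ and every polynomial $g$ of degree at most $d$ on the uniform cube (O'Donnell, 2014, Chapter 9).

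We claim that for a single polynomial $p$, every $\kappa\ge1$, and some $C=C(d)$,
$$\mu\{x\text{ is }\kappa\text{-rough}\}\le C\kappa^{-1/2}\log^C(e\kappa).\tag{11}$$
By increasing $C$, we may assume that $\kappa$ is large in terms of $d$. Let $m=\lfloor\kappa/d\rfloor$, and let $B$ have density $2/m$. Write $v_B(x)$ for the variance of $p$ on the subcube $\{x^S:S\subseteq B\}$.

*Step 1: variation is controlled by variance.* Fix $B$ and the coordinates outside it, and put $\ell=\log m$. Apply hypercontractivity, then Parseval's identity and (3), to the restricted polynomial:
$$\|\mathcal V_B^2\|_\ell\le\sum_{\emptyset\ne T\subseteq B}\|c_T\|_{2\ell}^2\le(2\ell)^d\sum_{\emptyset\ne T\subseteq B}\|c_T\|_2^2\le(10\ell)^dv_B .$$
Let $\Gamma=e(10\ell)^d$. Markov's inequality gives $\Pr_{x,B}(\mathcal V_B^2>\Gamma v_B)\le1/m$. Hence, outside an exceptional set of $x$ of measure at most $16/m$,
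$$\Pr_B\big(\mathcal V_B(x)^2>\Gamma v_B(x)\big)\le1/16 .$$

*Step 2: rough points are disrupted by random flips.* Fix a $\kappa$-rough point $x$ outside the exceptional set. By Step 1 and Lemma 10(2) with $k=m/2$, we have $\Gamma v_B(x)>p(x)^2$ with probability at least $1/16$.

Given such a $B$, let $N$ be a uniform subset of $B$. The difference $\Delta=p(x^N)-p(x)$ has degree at most $d$ in the uniform bits defining $N$. It satisfies $\mathbb E\Delta^2\ge v_B(x)$ and $\mathbb E\Delta^4\le9^d(\mathbb E\Delta^2)^2$. By Paley–Zygmund, $\Delta^2\ge v_B(x)/2$ with probability at least $9^{-d}/4$.

Unconditionally, $N$ has density $1/m$. So a set of density $1/m$ is $\eta$-disruptive at $x$ with probability at least $c$, where
$$\eta=(2\Gamma)^{-1/2},\qquad c=9^{-d}/64 .$$

*Step 3: counting disruptive blocks.* Assign the coordinates independently and uniformly to $m$ blocks. Let $J$ count the $\eta$-disruptive blocks at $x$. For each point considered in Step 2, $\mathbb EJ\ge cm$ over the random partition. By Jensen's inequality,
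$$\mathbb E(J)_{d+1}\ge(cm-d)^{d+1}\ge(cm/2)^{d+1}.$$

Now fix the partition instead. A uniform $x$ can be generated as $x_i=x_i'\,y_{\mathrm{block}(i)}$, with $x'$ and $y\in\{-1,1\}^m$ independent and uniform. For fixed $x'$, the value $p(x)$ has degree at most $d$ in $y$, and flipping one coordinate of $y$ flips one block. Lemma 12 therefore bounds $\mathbb E_x(J)_{d+1}$. Comparing the two estimates,
$$\mu\{x\text{ is }\kappa\text{-rough}\}\le\frac{16}m+\frac{C_d\,m^d\,\mathrm{AS}_d(m)}{\eta\,(cm/2)^{d+1}},$$
which proves (11).

Finally, put $w=2\log Q\ge2$ and $\kappa=Q^2w^a$, so that $\log(e\kappa)\le(a+2)w$. A union bound over the $s$ polynomials bounds the non-flat mass by
$$Q^{-1}\,sC(a+2)^Cw^{C-a/2}.$$
This is at most $1/Q$ once $a$ is large in terms of $d$ and $s$. ∎

### A.3 Proofs in Section 2.2

**Proof of Theorem 3.** Degree-$d$ PTFs have VC dimension at most $(n+1)^d$. By Blumer et al. (1989), with $O\big((n+1)^d\delta^{-1}\log(e/\delta)\big)$ examples, every consistent degree-$d$ PTF has $R_0\le\delta$ with probability at least $3/4$. It remains to choose $\delta$.

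First suppose $\rho\le(\log n)^{1/3}$. Apply (2) to the disagreement region, with $\varepsilon/2$ in place of $\varepsilon$ and $i=\min\{\rho,\lfloor\rho^\star\rfloor\}$. Then
$$(2\rho)^{K\rho^2}=n^{o(1)},\qquad\Lambda^{3^i}\le\varepsilon^{-O_d(3^{\rho^\star})}=n^{O_d(1)},\qquad\rho-i\le(\rho-\rho^\star)_++1 .$$
So $\delta=n^{-(\rho-\rho^\star)_+-O_d(1)}$ ensures $R_\rho\le\varepsilon$.

If $\rho>(\log n)^{1/3}$, take $\delta=\varepsilon(n+1)^{-\rho}$ and use $R_\rho\le(n+1)^\rho R_0$. Here $\rho^\star\le\log_3\log n=o(\rho)$, so the stated bound follows. ∎

**Proof of Theorem 4.** Let $G$ be the power of two in $[1/(128\varepsilon),1/(64\varepsilon))$. Then $G\ge2$ and $\log G\ge\frac18\log(1/\varepsilon)$. Let $\bar b$ be the largest power of two not exceeding $n/(8\rho^2)$. The construction of Lemma 8 uses at most
$$\log_2(16G)+\rho(\rho+3)\bar b\le n$$
bits.

For $j\ge\rho^\star+3$ we have $G^{2\cdot3^{j-1}}\ge n$, so $b_j=\bar b$. Hence
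$$L\ge32\Big(\frac n{16\rho^2}\Big)^{(\rho-\rho^\star-3)_+}.\tag{12}$$
Lemma 8 provides at least $L/4$ disjoint sets $E_\theta$ with $\mu(E_\theta^{+\rho})>2\varepsilon$. Their indicators $f_\theta$ are quadratic PTFs.

If $\theta\ne\theta'$, then at each point of $E_\theta$ any hypothesis $h$ disagrees with one of $f_\theta,f_{\theta'}$. Thus
$$R_\rho(h,f_\theta)+R_\rho(h,f_{\theta'})\ge\mu(E_\theta^{+\rho})>2\varepsilon,\tag{13}$$
and no hypothesis succeeds for two of these targets.

We finish with the standard argument for disjoint concepts (Angluin, 1988). Fix the random bits of a learner that makes $m$ queries, and run it with every answer equal to zero. Its queries meet at most $m$ of the sets. On all other targets it sees these same answers and returns the same hypothesis. It therefore succeeds on at most $m+1$ targets. Averaging over its random bits gives $m+1\ge\frac34\cdot\frac L4$, and (12) completes the proof. ∎

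**Proof of Corollary 5.** The displayed estimate follows from Theorems 3 and 4 and $m_{\rm mq}\le m_{\rm ex}$. Both complexities are nondecreasing in $\rho$, so for the necessity claims we may replace $\rho$ by $\min\{\rho,\lfloor\log n\rfloor\}$.

For part 1, fixed $\varepsilon$ gives $\rho^\star=\log_3\log n+O(1)$. For part 2, taking $\varepsilon=1/n$ gives $\rho^\star=0$ and proves necessity. Sufficiency follows from $R_\rho\le(n+1)^\rho R_0$. ∎

**Remark (Degree one).** The lower bound for random examples extends to $d=1$ by the two-target argument of Gourdeau et al. (2021). The halfspaces $\mathbf 1\{Y+Z\ge\theta\}$ and $\mathbf 1\{Y+Z>\theta\}$ differ exactly on $E_\theta$. As in (13), no hypothesis succeeds for both. A sample of size at most $L/4$ misses $E_\theta$ with probability at least $3/4$, so the two success probabilities sum to at most $5/4$. Hence $m_{\rm ex}>L/4$, with $L$ as in (12).
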